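# The Sliced Figalli–Gigli distance beyond the half-plane: a rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janthial and Lacombe (2026) compare persistence measures by projecting them onto the geodesics that leave the boundary of a half-plane. They prove that this defines a distance, and ask for a counterpart on compact domains of $\mathbb R^d$ with smooth boundary.

We determine how far their construction extends. On a ball of dimension $d\ge3$ it is no longer a distance: two distinct probability densities have identical slices. On every smooth bounded domain of dimension $d\ge 3$, no power of it controls the Figalli–Gigli distance. On the planar disc, however, it is a distance and such a Hölder bound holds. Among bounded domains with analytic boundary, in all dimensions $d\ge2$, this bound characterizes the disc.

## 1 Introduction

The distance $\mathrm{FG}_p$ of Figalli and Gigli (2010) compares measures on a domain whose boundary can absorb and supply mass. On a half-plane it is the usual matching distance between persistence diagrams (Divol and Lacombe, 2021). Like the Wasserstein distance, it is costly to compute and does not directly give a kernel. Slicing addresses both problems by reducing to transport on lines (Rabin et al., 2011; Carrière et al., 2017).

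Janthial and Lacombe (2026) slice $\mathrm{FG}_p$ intrinsically. They collapse the boundary to a point, project orthogonally onto each geodesic issued from that point, and renormalize the mass. The result, $\mathrm{SFG}_p$, separates persistence measures and induces the same topology as $\mathrm{FG}_p$ on diagrams. Their paper ends by asking for a sliced distance on smooth compact domains.

Each step of their construction makes sense on such domains. A natural benchmark is the Sliced Wasserstein distance, a power of which controls the Wasserstein distance on any bounded set (Bonnotte, 2013).

**Contributions.** We prove the following for every $p\in[1,\infty)$.

- On a ball of dimension $d\ge3$, $\mathrm{SFG}_p$ is not a distance (Theorem 1).
- A bound $\mathrm{FG}_p\le C\,\mathrm{SFG}_p^\alpha$ for measures of mass at most one fails on every smooth bounded domain of dimension $d\ge3$. In the plane, it forces the domain to be a disc, or a convex domain whose boundary contains a segment (Theorem 2).
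- On the disc, $\mathrm{SFG}_p$ is a distance, even for measures of infinite mass, and the bound holds (Theorem 3).

**Outline.** Section 2 collects background and related works. Section 3 defines $\mathrm{SFG}_p$ on a domain and constructs the counterexamples. Section 4 treats the disc.

## 2 Background

### 2.1 The Figalli–Gigli distance

A *domain* is a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge2$, with $C^\infty$ boundary. Put $\delta(z)=\operatorname{dist}(z,\partial\Omega)$. Let $\mathcal M^p(\Omega)$ be the set of nonnegative Radon measures with $\mathrm{Pers}_p^p(\mu)=\int\delta^p\,d\mu<\infty$. Then
$$\mathrm{FG}_p^p(\mu,\nu)=\inf_\gamma\int|x-y|^p\,d\gamma ,$$
where $\gamma$ ranges over measures on $\overline\Omega\times\overline\Omega$ whose marginals, restricted to $\Omega$, are $\mu$ and $\nu$.

For finite measures, Kantorovich–Rubinstein duality gives $\mathrm{FG}_1(\mu,\nu)=\sup\int\varphi\,d(\mu-\nu)$, over $1$-Lipschitz $\varphi$ vanishing on $\partial\Omega$.

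We use the same definition on $(0,\infty)$, with boundary $\{0\}$. Leaving the common mass in place shows that finite measures on $(0,D]$ satisfy
$$\mathrm{FG}_p^p(m,m')\le D^p\|m-m'\|_{TV}.\tag{1}$$

### 2.2 Geodesics issued from the boundary

Let $\sigma$ be the surface measure on $\partial\Omega$ and $n(t)$ the inner unit normal. Set
$$c(t)=\sup\{s:\delta(t+sn(t))=s\},\qquad q_t=t+c(t)n(t).$$
Once the boundary is collapsed to a point, the maximal geodesics issued from it are the segments $G_t=[t,q_t]$.

We use three standard facts (Mantegazza and Mennucci, 2003; Li and Nirenberg, 2005). The function $c$ is positive and continuous. The cut locus $\Sigma=\{q_t:t\in\partial\Omega\}$ is compact and Lebesgue-null. The function $\delta$ is smooth on $\Omega\setminus\Sigma$.

The principal curvatures $\kappa_1\le\dots\le\kappa_{d-1}$ are signed so as to be positive on a ball.

### 2.3 Related works

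**Sliced distances.** The optimal Hölder exponent for the Sliced Wasserstein distance is due to Carlier et al. (2025) for $p=1$ and to Zighem (2026) for general $p$. Bonet et al. (2025) slice along geodesics of Cartan–Hadamard manifolds. For finite persistence diagrams, Carrière et al. (2017) and Uribe Castañeda and Petrache (2026) prove lower bounds that depend on the number of points. These works concern transport without a boundary, or the half-plane. We know of no earlier analysis of geodesic slicing of $\mathrm{FG}_p$ on a bounded domain.

**Tools from analysis.** We adapt three known ideas. Proposition 1 follows the Gaussian quasimode construction of Hörmander (1960); see also Dencker et al. (2004). Proposition 2 uses the invisible directions of limited-angle tomography (Quinto, 1993; Koch et al., 2021). Lemma 2 starts from the energy identity of Mukhometov (1977). In our setting the lines stop inside the support of the unknown, and the disc is stable because the resulting boundary terms have a favourable sign.

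## 3 The Sliced Figalli–Gigli construction on a domain

### 3.1 Motivation & definition

Put $\ell_t(z)=(z-t)\cdot n(t)$ and $\pi_t(z)=t+\ell_t(z)n(t)$. As in the half-plane, a point is projected onto $G_t$ only when its projection is closer to it than the boundary is. These points form the set
$$\Omega_t=\{z\in\Omega:\ 0<\ell_t(z)\le c(t),\ |z-\pi_t(z)|<\delta(z)\}.$$

A new feature is that $G_t$ has an endpoint. The nearest-point projection also sends to $q_t$ the set
$$\Omega_t^\bullet=\{z\in\Omega:\ \ell_t(z)>c(t),\ |z-q_t|<\delta(z)\}.$$
We write $\tau=0$ for the orthogonal projection and $\tau=1$ for the nearest-point projection. **Theorems 1 and 2 hold for both.**

**Definition 1.** The slice at $t$ of a measure $f$ is the measure on $(0,\infty)$ given by
$$S_tf=\ell_t\#(f|_{\Omega_t})+\tau f(\Omega_t^\bullet)\,\mathrm{Dirac}_{c(t)}.$$
Let $Z(z)=\sigma\{t:z\in\Omega_t\}+\tau\,\sigma\{t:z\in\Omega_t^\bullet\}$. Put $\tilde\mu=\mu/Z$, taken to be zero where $Z=0$. Then
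$$\mathrm{SFG}_p^p(\mu,\nu)=\int_{\partial\Omega}\mathrm{FG}_p^p(S_t\tilde\mu,S_t\tilde\nu)\,d\sigma(t).$$

On the half-plane, $c=\infty$ and $Z=2\delta$, so this is the definition of Janthial and Lacombe up to a constant factor.

Since $\delta$ is $1$-Lipschitz, a projected point $z$ lands at height less than $2\delta(z)$. Hence
$$\mathrm{SFG}_p(\mu,0)\le2\,\mathrm{Pers}_p(\mu),\tag{2}$$
and $\mathrm{SFG}_p$ is a pseudodistance on $\mathcal M^p(\Omega)$.

The function $Z$ is bounded. It is locally bounded below on $\Omega\setminus\Sigma$, because the inequalities defining $\Omega_t$ are strict when $t$ is the boundary point nearest to $z$. For $z$ near $\partial\Omega$ they remain true when $t$ moves by a small fixed multiple of $\delta(z)$. Thus $Z\gtrsim\delta^{d-1}$ there.

**Definition 2.** The domain has *property* (H) if there are $C,\alpha>0$ such that
$$\mathrm{FG}_p(\mu,\nu)\le C\,\mathrm{SFG}_p(\mu,\nu)^\alpha\tag{H}$$
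for all absolutely continuous $\mu,\nu$ of mass at most one.

This property is invariant under similarities.

### 3.2 Failure of injectivity on the ball

**Theorem 1.** *On the unit ball of $\mathbb R^d$, $d\ge3$, there are distinct, radial, absolutely continuous probability measures $\mu,\nu$ with $S_t\tilde\mu=S_t\tilde\nu$ for every $t$.*

For $d=3$, the idea is Archimedes' theorem that a uniform sphere projects to a uniform interval. We choose concentric spheres whose intervals tile a radius. In higher dimensions we use a random tiling.

*Proof.* Parametrize $G_t$ by $s=z\cdot t=1-\ell_t(z)$, and set
$$\beta(s)=\frac{1+s^2}2,\qquad s_-(\rho)=\sqrt{(2\rho-1)_+}.$$
A point of norm $\rho$ lies in $\Omega_t$ exactly when $s\ge0$ and $\rho^2-s^2<(1-\rho)^2$. The second condition reads $\rho<\beta(s)$. So a suitable multiple $u_\rho$ of the uniform measure on the sphere of radius $\rho$ has a slice with density
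$$k_\rho(s)=\left(\frac{\rho^2-s^2}{\rho^2-s_-(\rho)^2}\right)^{(d-3)/2}\mathbf 1_{(s_-(\rho),\rho)}(s).$$
If $\tau=1$ and $\rho<1/2$, the slice also has an atom at $s=0$. By symmetry its mass is $\int k_\rho=c_d\rho$, with $c_d$ depending only on $d$.

Because $d\ge3$, the density $k_\rho$ starts at $1$ and is nonincreasing after $s_-(\rho)$. There is therefore a random variable $X_\rho\in(s_-(\rho),\rho]$ such that
$$k_\rho=\mathbb E\,\mathbf 1_{(s_-(\rho),X_\rho)}.$$

Draw $\rho_0$ from an absolutely continuous law on $(0,1/2)$ and put $s_0=0$. Given $\rho_j$, draw $s_{j+1}$ from the law of $X_{\rho_j}$ and put $\rho_{j+1}=\beta(s_{j+1})$. Then $s_-(\rho_j)=s_j$, and each $\rho_j$ has an absolutely continuous law.

We have $\mathbb E\sum_j\int k_{\rho_j}=\mathbb E\sum_j(s_{j+1}-s_j)\le1$. The function $\rho\mapsto\int k_\rho$ is positive and continuous on $[1/2,1)$. Hence $\rho_j\to1$ and $s_j\to1$ almost surely.

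Let $\eta=\mathbb E\sum_j u_{\rho_j}$. Every slice of $\eta$ has density
$$\mathbb E\sum_j\mathbf 1_{(s_j,s_{j+1})}=1\quad\text{a.e. on }(0,1),$$
and an atom of mass $\tau c_d\,\mathbb E\rho_0$ at $s=0$. By Fubini's theorem, $Z\eta$ has total mass $\sigma(\partial\Omega)(1+\tau c_d\,\mathbb E\rho_0)$.

The slices and the mass thus depend only on $\mathbb E\rho_0$. In contrast, the restriction of $\eta$ to $\{|z|<1/2\}$ determines the law of $\rho_0$. Take two different laws with the same mean, and normalize the two measures $Z\eta$. ∎

### 3.3 Failure of Hölder bounds

**Theorem 2.** *If $\Omega$ has property (H), then $d=2$ and $\Omega$ is convex. Moreover, $\Omega$ is a disc or has more than one largest inscribed disc. In the latter case its boundary contains a segment.*

We construct two families of almost invisible densities, one near the boundary and one near the deepest point. Both use the following criterion.

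**Lemma 1.** *Suppose there is $a>0$ such that, for every $M$, there are real $f_h\in C_c^\infty(\Omega)$ satisfying, as $h\to0$:*

- *$\|f_h\|_\infty=O(1)$ and $\max f_h\ge1/2$;*
- *$\operatorname{Lip}f_h=O(h^{-a})$, and $1/Z=O(h^{-a})$ on $\operatorname{supp}f_h$;*
- *$\sup_t\|S_tf_h\|_{TV}=O(h^M)$.*

*Then (H) fails.*

*Proof.* Let $\mu_h,\nu_h$ have densities $c_0Zf_h^+$ and $c_0Zf_h^-$, with $c_0>0$ independent of $h$ and chosen so that the masses are at most one. By (1), $\mathrm{SFG}_p^p(\mu_h,\nu_h)=O(h^M)$.

We have $f_h\ge1/4$ on a ball of radius $\gtrsim h^a$. This ball is at distance $\gtrsim h^a$ from $\{f_h\le0\}$, which contains $\partial\Omega$ and carries $\nu_h$. Hence $\mathrm{FG}_p^p(\mu_h,\nu_h)\gtrsim h^{a(p+d+1)}$. This contradicts (H) for large $M$. ∎

#### 3.3.1 An obstruction near the boundary

**Proposition 1.** *Property (H) implies that, at every boundary point,*
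$$\kappa_1+\dots+\kappa_{d-1}\le(d+1)\kappa_1.\tag{3}$$

*Proof.* Suppose that $\Delta=\sum_i\kappa_i-(d+1)\kappa_1>0$ at some point. Put $m=d-1$ and $Q(x)=\sum_i\kappa_ix_i^2$. Near that point, $\Omega$ lies above a graph $t(x)=(x,\phi(x))$, where $x\in\mathbb R^m$ and $\phi=Q/2+O(|x|^3)$.

**First step: rescaling the slices.** Use normal coordinates $N(x,r)=t(x)+r\,n(t(x))$. The matrix $E(x)=Dt\,(Dt^{\mathsf T}Dt)^{-1/2}$ maps $\mathbb R^m$ isometrically onto the tangent space. Define smooth functions $X,\varrho$ of $(x,r,v)$ near zero by
$$N(x,r)+E(x)v=N(X,\varrho).$$
They satisfy $X=x+O(|v|)$ and $\varrho=r+O(|v|^2)$, as well as
$$\partial_vX(x,0,0)=I+O(|x|^2),\qquad \varrho(0,0,v)=-\tfrac12Q(v)+O(|v|^3).$$
By the implicit function theorem, the condition $|v|<\varrho$ reads $|v|<r\,b(x,r,v/|v|)$, with $b$ smooth and $b=1$ at $r=0$.

Let $F(y)$, with $y=(x,\rho)$, be supported in a small fixed neighbourhood of $y_0=(0,1)$. Define $f$ by $f(N(x,h\rho))=F(x,\rho)$. Since $\delta=O(h)$ on its support, $f$ does not meet any $\Omega_t^\bullet$ for small $h$. It contributes only to slices in our chart, at parameters $(x,\rho)$ within $O(h)$ of $\operatorname{supp}F$.

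Substitute $v=rbu$ with $|u|<1$. The density of $S_{t(x)}f$ at height $r=h\rho$ is then $r^mT_hF(y)$, where
$$T_hF(y)=\int_{|u|<1}F\big(y+h\Psi(y,u,h)\big)\,b^m\,du,\qquad \Psi=\Big(\frac{X-x}h,\frac{\varrho-r}{h^2}\Big).$$
The map $\Psi$ is smooth in $(y,h)$ down to $h=0$, uniformly in $u$, and
$$\Psi(y,u,0)=\Big(\rho u+O(|x|^2),\ -\tfrac12\rho^2Q(u)+O(|x|)\Big).$$

**Second step: expansion at a zero of the symbol.** The Bessel-type function $J(k)=\int_{|u|<1}e^{iku_1}du$ satisfies $J''+\frac{m+1}kJ'+J=0$. Fix a positive zero $k$. Then $J'(k)\neq0$. Differentiating the radial Fourier transform $J(|\xi|)$ at $\xi=(k,0,\dots,0)$ gives
$$\int u_1e^{iku_1}=-iJ'(k),\qquad \int u_1^2e^{iku_1}=\frac{m+1}kJ'(k),\qquad \int u_j^2e^{iku_1}=-\frac{J'(k)}k\quad(j\ne1).$$
In particular, $\int Q(u)e^{iku_1}du=-\Delta J'(k)/k$.

Put $\varepsilon=\sqrt h$ and $Y=(y-y_0)/\varepsilon$. Take $F=\chi(y)e^{ikx_1/h}P(Y)$, where $P$ is a Schwartz function and $\chi$ is a fixed cutoff equal to $1$ near $y_0$. The cutoff contributes an error smaller than every power of $\varepsilon$. Without it, the integrand of $T_hF$ is
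$$e^{ikx_1/h}\,e^{ik\Psi_1}P(Y+\varepsilon\Psi)\,b^m.$$

Taylor's formula in $\varepsilon$ gives, uniformly in $y$,
$$T_hF=e^{ikx_1/h}\sum_{j<2M}\varepsilon^j(L_jP)(Y)+O(h^M).$$
The $L_j$ are differential operators with polynomial coefficients. The rapid decay of $P$ absorbs the powers of $Y$ in the remainder.

We have $\Psi_1=u_1+\varepsilon Y_du_1+O(\varepsilon^2)$, $\Psi=(u,-Q(u)/2)+O(\varepsilon)$ and $b=1+O(\varepsilon^2)$. Therefore
$$L_0=J(k)=0,\qquad L_1=J'(k)\,(kY_d+D),\qquad D=q\,\partial_d-i\,\partial_1,\quad q=\frac\Delta{2k}>0.$$

**Third step: solving to all orders.** Let
$$\Gamma(Y)=\exp\Big(-\frac k{2q}Y_d^2+\frac k{4q}(Y_d-iqY_1)^2-\sum_{1<j<d}Y_j^2\Big).$$
The real part of the exponent is $-\frac k{4q}Y_d^2-\frac{kq}4Y_1^2-\sum_{1<j<d}Y_j^2$. It is negative definite because $\Delta>0$, so $\Gamma$ is a Schwartz function.

Since $D(Y_d-iqY_1)=0$, we have $L_1\Gamma=0$. Hence $L_1(w\Gamma)=J'(k)(Dw)\Gamma$ for every polynomial $w$. The operator $D$ is onto on polynomials, and every $L_j$ preserves the polynomial multiples of $\Gamma$. Starting from $P_0=\Gamma$, we can therefore solve successively
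$$L_1P_j=-\sum_{i=2}^{j+1}L_iP_{j+1-i}.$$

With $P=\sum_{j<2M}\varepsilon^jP_j$ we get $T_hF=O(h^M)$. The function $f_h=\operatorname{Re}f$ is uniformly bounded, equals $1+O(\varepsilon)$ at $N(0,h)$, and is $O(h^{-2})$-Lipschitz. On its support, $Z\gtrsim h^{d-1}$. Lemma 1 applies. ∎

#### 3.3.2 An obstruction near the deepest point

**Proposition 2.** *Let $\Omega$ be convex, with a unique largest inscribed ball. If $\Omega$ is not a ball, then (H) fails.*

*Proof.* Let $B(z_0,r_*)$ be that ball.

**First step: missing directions.** By uniqueness, $U=\{\delta>r_*-\eta\}$ has diameter less than $r_*-\eta$ for small $\eta>0$. Convexity gives $\ell_t\ge\delta$ on $\Omega$.

If $z\in U$ and $\ell_t(z)\le c(t)$, then $\delta(\pi_t(z))=\ell_t(z)\ge\delta(z)$. Thus $\pi_t(z)\in U$, and so $|z-\pi_t(z)|<\delta(z)$. We obtain
$$U\cap\Omega_t=U\cap\{\ell_t\le c(t)\}.\tag{4}$$

Since $\Omega$ is not a ball, some supporting hyperplane, with outer normal $e_0$, is at distance more than $r_*$ from $z_0$. Move $z_0$ slightly in the direction $e_0$. The new point is at distance more than $r_*$ from both supporting hyperplanes orthogonal to $e_0$. By continuity, there are a nonempty open set $U_1\subset U$ and a symmetric open neighbourhood $\mathcal E$ of $\pm e_0$ in the sphere such that
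$$\ell_t(z)>r_*\ge c(t)\qquad\text{whenever }z\in U_1\text{ and }n(t)\in\mathcal E.\tag{5}$$

Choose $e\in\mathcal E$ and a small closed ball $K\subset U_1\setminus\Sigma$ with centre $z_1$. Let $\chi$ be smooth and supported in $K$, with $\chi(z_1)=1$. Set
$$f_h(z)=\chi(z)\cos\big((z-z_1)\cdot e/h\big).$$

If $n(t)\in\mathcal E$, then $K\cap\Omega_t$ is empty by (5). Otherwise, the component of $e$ orthogonal to $n(t)$ is bounded below. Repeated integration by parts then shows that the integral of $f_h$ over each hyperplane $\{\ell_t=s\}$ is $O(h^M)$, uniformly in $t$ and $s$. By (4) and Lemma 1, this settles the case $\tau=0$.

**Second step: the atom when $\tau=1$.** We must also show that $\int_{\Omega_t^\bullet}f_h=O(h^M)$.

If the hyperplane $\{\ell_t=c(t)\}$ meets $K$, then $n(t)\notin\mathcal E$ and $q_t\in U$. So $K\cap\Omega_t^\bullet=K\cap\{\ell_t>c(t)\}$, and the hyperplane estimate applies.

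Otherwise, $K\cap\Omega_t^\bullet$ is empty or equals $K\cap\{\Phi_{q_t}>0\}$, where $\Phi_q(z)=\delta(z)-|z-q|$. Let $t_1$ be the boundary point nearest to $z_1$. If $q\in\Sigma$ and $\Phi_q(z_1)=0$, then $\nabla\Phi_q(z_1)=(q-t_1)/\delta(z_1)$. This vector lies in $\mathbb Re$ only if
$$q=t_1+2\delta(z_1)\,(n(t_1)\cdot e)\,e .$$

As $e$ varies and $z_1$ moves along its normal, the right side covers a nonempty open set. Since $\Sigma$ is null, we can choose $z_1$ and $e$ so that it avoids $\Sigma$. After shrinking $K$, compactness gives $\nabla\Phi_q(z)\notin\mathbb Re$ whenever $z\in K$, $q\in\Sigma$ and $\Phi_q(z)=0$.

Near $\{\Phi_q=0\}$, integrate by parts along the component of $e$ tangent to the level sets of $\Phi_q$. This produces no boundary term. Elsewhere, integrate by parts along $e$. A partition of unity gives $\int_{\{\Phi_q>0\}}f_h=O(h^M)$, uniformly over the compact set $\Sigma$. ∎

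We can now prove Theorem 2. We use Reshetnyak's theorem (Rickman, 1993, Theorem I.4.1) in the following form. Let $m\ge2$, and let $g$ be a smooth map from a connected open subset of $\mathbb R^m$ to $\mathbb R^m$, with $\|Dg\|^m\le C\det Dg$. Then $g$ is constant or has discrete fibres.

*Proof of Theorem 2.* Assume (H). Since $\sum_i\kappa_i\ge(d-1)\kappa_1$, inequality (3) gives $\kappa_1\ge0$. It also gives $\kappa_{d-1}\le3\kappa_1$. A connected smooth domain with nonnegative principal curvatures is convex, so $\Omega$ is convex.

Suppose there are two largest inscribed balls, with centres $z\pm v$. The ball of the same radius centred at $z$ is also a largest inscribed ball, so it touches $\partial\Omega$ at some $t$. The segment $[t-v,t+v]$ lies in $\overline\Omega$ and has its midpoint on $\partial\Omega$. It therefore lies in $\partial\Omega$, and $n$ is constant along it.

This is impossible if $d\ge3$. Indeed, write $\partial\Omega$ locally as the graph of $\phi$. The bounds $0\le\kappa_1\le\kappa_{d-1}\le3\kappa_1$ show that Reshetnyak's theorem applies to $\nabla\phi$. In each small connected chart, $n$ is thus constant or has discrete fibres.

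The set where $n$ is locally constant is consequently open and closed. It is empty, because $\partial\Omega$ is connected and $n$ is not constant. So $n$ has discrete fibres, which excludes the segment.

For $d\ge3$, Proposition 2 now forces $\Omega$ to be a ball, contradicting Theorem 1. For $d=2$, Proposition 2 gives the stated alternative. ∎

## 4 Injectivity and stability on the disc

In this section $\Omega$ is the unit disc and the projection is orthogonal ($\tau=0$).

**Theorem 3.** *On the disc, $\mathrm{SFG}_p$ is a distance on $\mathcal M^p(\Omega)$. There are $C,\alpha>0$, depending only on $p$, such that $\mathrm{FG}_p(\mu,\nu)\le C\,\mathrm{SFG}_p(\mu,\nu)^\alpha$ for all measures $\mu,\nu$ of mass at most one.*

A closed analytic curve contains no segment. Theorems 2 and 3 therefore give the following characterization.

**Corollary 1.** *For the orthogonal projection, a domain with real-analytic boundary has property (H) if and only if it is a planar disc.*

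Write points as $z=s\theta+l\theta^\perp$, with $\theta\in S^1$. The condition $|l|<\delta(z)$ is equivalent to
$$|l|<L(s):=\frac{1-s^2}2,\qquad\text{and also to}\qquad |z|<\beta(s)=1-L(s).$$
Define the truncated Radon transform
$$Rf(\theta,s)=\int_{-L(s)}^{L(s)}f(s\theta+l\theta^\perp)\,dl,\qquad |s|<1.$$
For a measure, $Rf(\theta,\cdot)$ is the pushforward under $z\mapsto z\cdot\theta$ of $f$ restricted to $\{|l|<\delta\}$. For functions of $(\theta,s)$, $H^a$ denotes $L^2(d\theta;H^a(ds))$.

We have $Z(0)=2\pi$. For $z\ne0$, $Z(z)$ equals
$$Z_0(z)=2\arcsin\min\big(1,\delta(z)/|z|\big).$$
Put $Z_0(0)=\pi$. Then $Z_0$ is $\frac12$-Hölder and $Z_0\ge2\delta$.

### 4.1 An energy estimate

**Lemma 2.** *There are $c,C>0$ such that, for small $r>0$ and all $v\in C_c^\infty(\Omega)$,*
$$\|v\|_{L^2(\delta\ge r)}\le Cr^{-2}\Big(\|Rv\|_{H^1(|s|<1-r/2)}+e^{-c/\sqrt r}\,\|Rv\|_{H^1}\Big).$$

*Proof.* We may take $v$ real.

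**First step: an identity.** Put $F(s,l,\theta)=v(s\theta+l\theta^\perp)$ and $g=Rv/2$. Let $u$ be the primitive of $F$ in $l$ that equals $\pm g$ at $l=\pm L$. Subscripts on $u$ and $g$ denote derivatives.

The vector field $V=\partial_\theta+l\partial_s-s\partial_l$ annihilates $F=u_l$. Define
$$J^s=su_l^2-u_lu_\theta,\qquad J^l=u_su_\theta+lu_s^2-2su_su_l,\qquad J^\theta=u_su_l .$$
Direct differentiation gives
$$\partial_sJ^s+\partial_lJ^l+\partial_\theta J^\theta=u_s^2+u_l^2+2u_s\,Vu_l=u_s^2+F^2.\tag{6}$$

Let $F_\pm$ be the values of $F$ at $l=\pm L$, and put $w_\pm=g_s+sF_\pm$. Since $L'=-s$, at $l=\pm L$ we have $u_s=\pm w_\pm$ and $u_\theta=\pm g_\theta$. Substitution gives, at these endpoints,
$$sJ^s\pm J^l=g_s^2-\beta w_\pm^2\pm g_sg_\theta,\qquad Vu=\pm g_\theta+g_s-\beta w_\pm.\tag{7}$$

Write $\|\cdot\|$ for the norm of $L^2(d\theta)$, and $\iint$ for integration over $|l|<L(s)$ and $\theta\in S^1$. Set
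$$E(s)=\iint F^2,\qquad I(s)=\iint(u_s^2+F^2)+\beta\big(\|w_+\|^2+\|w_-\|^2\big),\qquad \Theta(s)=\iint J^s .$$
Integrating (6) and using (7), we obtain
$$I(s)=\Theta'(s)+2\|g_s\|^2.\tag{8}$$

**Second step: a bound on $\Theta$.** We have $J^s=-u_l\,Vu+lFu_s$ and $\partial_l(Vu)=u_s$. Integrating by parts in $l$ and using (7),
$$\Theta=\iint(u+lF)u_s-\int g\,\big(2g_s-\beta(w_++w_-)\big)\,d\theta .$$
Since $|u|\le\frac12\int|F|\,dl$, we have $\iint(u+lF)^2\le4L^2E$. Hence
$$|\Theta|\le2L\sqrt{EI}+C\|g\|\big(\|g_s\|+\sqrt I\big).\tag{9}$$

**Third step: a weight.** Let $\lambda=c_0r^{-3/2}$ and $W(s)=\exp(-\lambda(|s|-1+r)_+)$, where $c_0>0$ will be a small constant. Take $r$ small enough that $\lambda\ge1$.

Multiply (8) by $W$ and integrate by parts, noting that $\Theta$ vanishes near $s=\pm1$. We have $|W'|\le\lambda W$, and $W'$ is supported in $\{|s|\ge1-r\}$, where $L\le r$. By (9) and Young's inequality,
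$$\int WI\le\frac12\int WI+C\lambda^2r^2\int_{|s|\ge1-r}WE+C\lambda^2\int W\big(\|g\|^2+\|g_s\|^2\big).\tag{10}$$

To absorb the middle term, fix $l$. For $s\ge1-r$ with $|l|<L(s)$, define $s'>0$ by $\beta(s')=\sqrt{s^2+l^2}$. For small $r$ we have $1/2\le s'\le s$ and $ds'/ds\ge1/2$. Also $W(s)\le W(s')$.

Moreover, $\int F(s,l,\theta)^2d\theta=\|F_+(s')\|^2$, since both sides integrate $v^2$ over the same circle. Integrate over $|l|\le r$ and use $sF_+=w_+-g_s$. This gives
$$\int_{1-r}^1WE\le4r\int_{1/2}^1W\|F_+\|^2\le Cr\int W\big(I+\|g_s\|^2\big).$$
Negative $s$ is symmetric. As $\lambda^2r^3=c_0^2$, for small $c_0$ inequality (10) becomes
$$\int WI\le Cr^{-3}\int W\big(\|g\|^2+\|g_s\|^2\big).$$

The left side is at least $\int WE\ge2\int_{\delta\ge r}Z_0v^2\ge4r\int_{\delta\ge r}v^2$. Finally, $W\le e^{-c_0/(2\sqrt r)}$ for $|s|\ge1-r/2$. ∎

### 4.2 From functions to measures

Mollification does not commute with $R$, so Lemma 2 does not pass directly to measures. Instead we split a measure into an $H^1$ function and a remainder controlled by its slices.

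Fix a small $r\le1/100$. We write $X\preceq Y$ if $X\le Cr^{-C}Y$, with $C$ depending only on $p$. A distribution has *mode* $k$ if it has the form $e^{ik\varphi}f(\rho)$ in polar coordinates. We work with distributions of a fixed mode $|k|\le1/r$, supported in $\{\delta\ge r/100\}$. All operators below preserve modes.

Let $A$ be the full Radon transform. On distributions supported in the disc, it is bounded from $H^a(\mathbb R^2)$ to $H^{a+1/2}$ for every real $a$ (Natterer, 1986, Theorem II.5.1).

Define $B$ by $\widehat{Bg}(\lambda\theta)=\hat g(\theta,\lambda)$ for $\lambda>0$. The Fourier slice theorem gives $BA=\mathrm{Id}$. By Plancherel's theorem, $B$ is bounded from $H^{a+1/2}$ to $H^a(\mathbb R^2)$. Its kernel is a constant multiple of $(z\cdot\theta-s+i0)^{-2}$.

Put $R^c=A-R$. This operator only sees $\{|z|\ge1/2\}$.

**Lemma 3.** *The operator $R^c$ has norm $\preceq1$ as a map*
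$$H^{-2/3}\to L^2,\qquad L^2\to H^1,\qquad H^1\to H^2,$$
*and hence also as a map $H^{-1/2}\to H^{1/4}$, $H^{-1/4}\to H^{5/8}$ and $H^{1/2}\to H^{3/2}$.*

*Proof.* Insert a radial cutoff supported in $1/4\le\rho\le1-r/200$ and equal to $1$ near $\{1/2\le\rho\le1-r/100\}$. The operator is then defined on all distributions of mode $k$, so the last three bounds follow from the first three by interpolation.

On this annulus, for $|a|\le1$, the $H^a(\mathbb R)$ norm of the profile $f(\rho)$ is $\preceq$ the planar $H^a$ norm. Omitting the factor $e^{ik\theta}$, we have
$$R^cf(s)=\int_{\beta(s)}^1\mathcal K(s,\rho)f(\rho)\,d\rho,\qquad \mathcal K(s,\rho)=\frac{2\rho\,T_{|k|}(s/\rho)}{\sqrt{\rho^2-s^2}},$$
where $T_{|k|}$ is the Chebyshev polynomial. In the region of integration, $\sqrt{\rho^2-s^2}\ge1-\rho\ge r/200$. So $\mathcal K$ and its derivatives of any fixed order are $\preceq1$.

Differentiating once produces the boundary term $-s\,\mathcal K(s,\beta(s))f(\beta(s))$. Since $\int_{-1}^1s^2|f(\beta(s))|^2ds\le2\|f\|_2^2$, this gives the bound $L^2\to H^1$.

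Differentiating twice produces boundary terms in $f(\beta(s))$ and $s^2f'(\beta(s))$. Since $H^1(\mathbb R)\subset L^\infty$, this gives the bound $H^1\to H^2$.

If $f\in H^{-2/3}$, its primitive $P(\rho)=\int_\rho^1f$ lies in $H^{1/3}(0,1)\subset L^6(0,1)$. Integration by parts gives
$$R^cf(s)=\mathcal K(s,\beta(s))P(\beta(s))+\int_{\beta(s)}^1\partial_\rho\mathcal K\,P\,d\rho .$$
By Hölder's inequality,
$$\int_0^1|P(\beta(s))|^2ds=\int_{1/2}^1\frac{|P(\rho)|^2}{\sqrt{2\rho-1}}\,d\rho\le C\|P\|_6^2 .$$
This proves the first bound. ∎

**Proposition 3.** *There are $c,\gamma>0$ with the following property. Suppose that $\mathrm{Pers}_p(\mu)$, $\mathrm{Pers}_p(\nu)$ and $\varepsilon=\mathrm{SFG}_p(\mu,\nu)$ are at most one. Let $\Phi$ be smooth, of mode $-k$ with $|k|\le1/r$, and supported in $\{\delta\ge r\}$. Then*
$$\Big|\int\frac{\Phi}{Z_0}\,d(\mu-\nu)\Big|\preceq\|\Phi\|_{H^3}\big(\varepsilon^\gamma+e^{-c/\sqrt r}\big).$$

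*Proof.* Let $f$ be the component of mode $k$ of $(\mu-\nu)/Z_0$, so that the integral to be bounded is $\int\Phi\,df$. The value of $\gamma$ may decrease from line to line.

For $0\le j\le11$, choose an even cutoff $\chi_j$ with derivatives $\preceq1$ such that
$$\chi_j(s)=1\ \text{ for }|s|\le1-\tfrac{(2j+2)r}{100},\qquad \chi_j(s)=0\ \text{ for }|s|\ge1-\tfrac{(2j+1)r}{100}.$$
We also regard $\chi_j$ as a radial function on the disc. Since $\beta(s)=|s|+(1-|s|)^2/2$, we have
$$\chi_{j+1}R(\chi_jf)=\chi_{j+1}Rf.\tag{11}$$

**First step: the data are small.** For almost every $\theta$, the measure $R(\mu/Z_0)(\theta,\cdot)$ is the sum of the slices of $\tilde\mu$ at $\theta$ and $-\theta$, written in the coordinate $s$. An atom at the centre is counted twice, which agrees with $Z(0)=2Z_0(0)$.

Test the difference of the slices of $\tilde\mu$ and $\tilde\nu$ against $\chi_j\psi$, where $\psi\in H^2(\mathbb R)$. This test function has Lipschitz constant $\preceq\|\psi\|_{H^2}$. In an optimal plan between two slices, only pairs with one height at least $r/100$ contribute. By (2), the mass of these pairs, integrated in $\theta$, is $\preceq1$. Hölder's inequality then gives
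$$\|\chi_jRf\|_{H^{-2}}\preceq\varepsilon.\tag{12}$$

**Second step: smoothing.** Put $f_j=\chi_{2j}f$ for $0\le j\le5$. Each has total variation $\preceq1$. From $f_{j+1}=\chi_{2j+2}BAf_j$ and (11), we get $f_{j+1}=e_j+K_jf_j$, where
$$e_j=\chi_{2j+2}B(\chi_{2j+1}Rf),\qquad K_j=\chi_{2j+2}B\big[\chi_{2j+1}R^c+(1-\chi_{2j+1})A\big].$$

In the second term of $K_j$, the kernel of $B$ is used only where $|z\cdot\theta-s|\ge r/100$. That term therefore maps $H^{-3}$ to $H^1$ with norm $\preceq1$.

Fix a smooth radial function $\omega$, equal to $0$ on $\{|z|\le1/4\}$ and to $1$ on $\{|z|\ge1/3\}$. Let $\mathcal X$ denote the norm $\|\cdot\|_{H^{-3}}+\|\omega\,\cdot\|_{H^{-2/3}}$. By Lemma 3, each $K_j$ has norm $\preceq1$ along each arrow of
$$\mathcal X\to H^{-1/2}\to H^{-1/4}\to L^2\to H^{1/2}\to H^1.\tag{13}$$
In particular, $K_j$ has norm $\preceq1$ on $\mathcal X$.

The profile of $\omega f_j$ is a finite measure in one variable. Hence $\|\omega f_j\|_{H^{-3/5}}\preceq1$ and $\|f_j\|_{\mathcal X}\preceq1$. Since $e_j=f_{j+1}-K_jf_j$, it follows that $\|\omega e_j\|_{H^{-3/5}}\preceq1$.

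On the other hand, (12) gives $\|e_j\|_{H^{-3}}\preceq\varepsilon$. Interpolation yields $\|e_j\|_{\mathcal X}\preceq\varepsilon^\gamma$.

Iterating five times and using (13), we obtain
$$f_5=v+e,\qquad v=K_4K_3K_2K_1K_0f_0,\qquad \|v\|_{H^1}\preceq1,\qquad\|e\|_{\mathcal X}\preceq\varepsilon^\gamma.$$

**Third step: applying the energy estimate.** The operator $R=A-R^c$ maps $\mathcal X$ to $H^{-3}$ and $H^1$ to $H^{3/2}$, with norms $\preceq1$. By (11),
$$\chi_{11}Rv=\chi_{11}Rf-\chi_{11}Re .$$
This function has norm $\preceq\varepsilon^\gamma$ in $H^{-3}$ and norm $\preceq1$ in $H^{3/2}$. Interpolating again gives $\|\chi_{11}Rv\|_{H^1}\preceq\varepsilon^\gamma$.

Lemma 2 extends to $v$, by approximating it in $H^1$ with radial mollifiers. Since $\chi_{11}=1$ for $|s|\le1-r/2$, it gives
$$\|v\|_{L^2(\delta\ge r)}\preceq\varepsilon^\gamma+e^{-c/\sqrt r}.$$
Finally, $\int\Phi\,df=\langle\Phi,v\rangle+\langle\Phi,e\rangle$, which proves the claim. ∎

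We can now prove Theorem 3.

*Proof of Theorem 3.* Suppose that $\mathrm{SFG}_p(\mu,\nu)=0$. After multiplying both measures by a constant, Proposition 3 applies with $\varepsilon=0$. Letting $r\to0$ shows that $(\mu-\nu)/Z_0$ annihilates every smooth compactly supported function of a single mode. Expanding a test function in its angular Fourier series gives $\mu=\nu$.

Now let $\mu,\nu$ have mass at most one, with $\varepsilon=\mathrm{SFG}_p(\mu,\nu)\le1$. Let $\varphi$ be $1$-Lipschitz and vanish on $\partial\Omega$. The function
$$\varphi_1=\operatorname{sign}(\varphi)\,(|\varphi|-r^{1/4})_+$$
is supported in $\{\delta\ge r^{1/4}\}$, and $\varphi_1Z_0$ is $\frac12$-Hölder with an absolute constant.

Mollify $\varphi_1Z_0$ at scale $r$, then take its angular Fejér mean of degree $\lfloor1/r\rfloor$. The result $\Phi$ is a sum of at most $3/r$ modes, each of $H^3$ norm $\preceq1$. It satisfies $|\Phi-\varphi_1Z_0|\le Cr^{1/2}$.

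All these functions are supported in $\{\delta\ge r^{1/4}/2\}$, where $Z_0\ge r^{1/4}$. Hence $|\Phi/Z_0-\varphi|\le Cr^{1/4}$ everywhere. Proposition 3 and duality give
$$\mathrm{FG}_1(\mu,\nu)\le Cr^{1/4}+Cr^{-C}\big(\varepsilon^\gamma+e^{-c/\sqrt r}\big).$$

For small $\varepsilon$, take $r$ to be a sufficiently small fixed power of $\varepsilon$. Then $\mathrm{FG}_1\le C\varepsilon^{\alpha'}$ for some $\alpha'>0$. For all other values of $\varepsilon$, this bound follows from $\mathrm{FG}_1\le2$. We conclude with $\mathrm{FG}_p^p\le2^{p-1}\mathrm{FG}_1$. ∎

**Remark 1 (On the choice of the projection).** For $\tau=1$, even the disc fails (H). Let $m_\rho$ be the uniform probability on the circle of radius $\rho$. Take $\tilde\mu=m_{1/2-h}$ and $\tilde\nu=m_{1/2+h}+\frac12m_h$.

Half of $m_{1/2-h}$ is projected to the centre, and none of $m_{1/2+h}$ is. As $h\to0$, the two slices therefore have the same weak limit, and $\mathrm{SFG}_p(\mu,\nu)\to0$. Yet $\nu$ has mass $\pi$ near the centre, far from both $\operatorname{supp}\mu$ and $\partial\Omega$. Slightly thickening the circles makes the example absolutely continuous.

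## 5 Conclusion

Orthogonal projection onto the geodesics issued from the boundary does not give a Hölder-stable substitute for $\mathrm{FG}_p$ on any smooth bounded domain of dimension at least three. On the ball it loses information outright. Among domains with analytic boundary, the planar disc is the only one where it is Hölder stable.

Three questions remain. We have not decided (H) for convex planar domains with several largest inscribed discs, such as a smoothed stadium. We have not optimized the exponent in Theorem 3. Finally, our obstructions concern the orthogonal and nearest-point projections. A stable sliced distance on general domains may still be obtained with other projections or other curves.
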